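\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\def\X{\mathbb{X}}
\def\N{\mathbb{N}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclarePairedDelimiterX{\norm}[1]{\lVert}{\rVert}{#1}
\DeclarePairedDelimiterXPP{\normo}[1]{}{\lVert}{\rVert}{_*}{#1}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Optimal Lipschitz Bounds in the Discount Factor for Objective Functions, their Derivatives, and Value Functions of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the best constants in the Lipschitz bounds of Feinberg and He for discounted Markov decision processes (MDPs). For discount factors $\alpha<\beta$, they bound the increment of the $n$-th derivative of an objective function by the norm of this derivative at $\beta$ times $[(1-\alpha)/(1-\beta)]^{n+1}-1$. We identify the least possible multiplier and compute its order uniformly in $n$, $\alpha$, and $\beta$. The base of the exponential drops to $(1+\beta)/(1+\alpha)$. If $(n+1)(\beta-\alpha)\le1$, exponential growth disappears: for MDPs with $m$ states, the worst-case multiplier has the exact order $\min\{n+1,m\}^{1/4}$. We also give optimal bounds for the span seminorm and for value functions.
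\end{abstract}

\section{Introduction}

This paper concerns the dependence of a discounted MDP with $m$ states on its discount factor. Let $u^\phi_{n,\theta}$ be the $n$-th Taylor coefficient of the objective function of a policy $\phi$ at a discount factor $\theta$. Feinberg and He \cite[Theorem 4.1]{FH} proved that, for $0\le\alpha<\beta<1$,
\begin{equation}\label{old}
\norm{u^\phi_{n,\beta}-u^\phi_{n,\alpha}}\le\left[\left(\frac{1-\alpha}{1-\beta}\right)^{n+1}-1\right]\min\left\{\norm{u^\phi_{n,\alpha}},\norm{u^\phi_{n,\beta}}\right\}
\end{equation}
in the maximum norm. They also proved a version for the span seminorm and, for $n=0$, versions for value functions \cite[Theorem 4.3]{FH}. The multiplier of $\norm{u^\phi_{n,\alpha}}$ is attained by constant rewards \cite[Remark 4.2]{FH}. We show that the multiplier of $\norm{u^\phi_{n,\beta}}$ is too large by a factor that can be exponential in $n$, and we find the correct one. Throughout the paper,
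\begin{equation}\label{par}
N:=n+1,\quad \delta:=\beta-\alpha,\quad \eps:=1-\alpha,\quad t:=N\delta,\quad \tau:=\frac t\eps,\quad \rho:=\frac{1+\beta}{1+\alpha},
\end{equation}
\begin{equation}\label{Lam}
\Lambda_m:=\min\left\{\tau,\ \ \tau^{1/4},\ \ 1+\frac1{\eps\tau^{1/4}},\ \ [m(1+t)]^{1/4},\ \ m^{1/2}\right\}.
\end{equation}

Section~\ref{secp} introduces constants $K_m$ and the tools for estimating them. Section~\ref{secK} proves Theorem~\ref{order}: up to absolute constants, $K_m$ is at most $\rho^N\Lambda_m$, and it has exactly this order whenever $m\ge\max\{2,t\}$. Section~\ref{seclip} contains the bounds for MDPs. Theorem~\ref{olip} shows that $K_m$ is the least multiplier of $\norm{u^\phi_{n,\beta}}$, and it also treats the seminorm. For example, if $\alpha=1-1/N$ and $\beta=1-1/(2N)$, then the multiplier in \eqref{old} is $2^N-1$, whereas the least one is of order $\min\{N,m\}^{1/4}$; see Corollary~\ref{growth}. Theorem~\ref{Vlip} strengthens both bounds for value functions in \cite[Theorem 4.3]{FH} and shows that no further improvement is possible in terms of the same data.

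There are two secondary results. Remark~\ref{remV} shows that derivatives of value functions admit no bounds of this kind. Remark~\ref{remB} extends the bounds that do not involve $m$ to Borel state and action sets, a direction proposed in \cite[Section 5]{FH}.

Several ingredients come from earlier work. Theorem~\ref{Vlip} is elementary, and its norm inequality follows by the contraction argument of Petrik and Scherrer \cite[Theorem 2]{PS}, who state their bound in terms of rewards. Estimating a function of a stochastic matrix by the absolute sum of its Taylor coefficients is standard; see, e.g., \cite{SRW}. We estimate such sums by the Carlson--Beurling and van der Corput inequalities, as is done for difference schemes \cite{BTW}. Growth with exponent $1/4$ is known for the related problems of powers of $I-V$, where $V$ is the Volterra operator \cite{MSZ}, and of semigroups generated by inverses of generators \cite{dL,Go}. Formula \eqref{repr} is a variant of the reproducing formulas of the Besov functional calculus \cite{Pe,BGT}. The main new step is the sharp dependence on the number of states, which rests on the resolvent estimate in Lemma~\ref{res}(b).

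\section{Definitions and Preliminary Results}\label{secp}

Let $\N=\{0,1,\ldots\}$. An MDP has a set $\X$ of $m$ states, finite nonempty action sets $A_x$, one-step rewards $r(x,a)$, and transition probabilities $p(y|x,a)$. Let $\F$ be the set of deterministic policies. Each $\phi\in\F$ determines a stochastic matrix $P(\phi)$ and a reward vector $r(\phi)$. For $\theta\in[0,1)$, its \textbf{objective function} is $v^\phi_\theta:=[I-\theta P(\phi)]^{-1}r(\phi)$, and for $n\in\N$
\begin{equation}\label{un}
u^\phi_{n,\theta}:=\frac1{n!}\frac{d^n}{d\theta^n}v^\phi_\theta=P^n(\phi)[I-\theta P(\phi)]^{-(n+1)}r(\phi).
\end{equation}
The \textbf{value function} $V_\theta:=\max_{\phi\in\F}v^\phi_\theta$ satisfies $V_\theta=\max_{\phi\in\F}\{r(\phi)+\theta P(\phi)V_\theta\}$, and an optimal policy attains both maxima at all states \cite[Chapter 6]{Put}.

We write $\norm u:=\max_x|u(x)|$ and $\normo u:=\max_xu(x)-\min_xu(x)$. The norm of a matrix is its largest absolute row sum. For a real matrix, this is the operator norm on both real and complex vectors. The \textbf{Dobrushin coefficient} of $\phi$ is $\gamma_\phi:=\frac12\max_{x,x'}\sum_y|P_{xy}(\phi)-P_{x'y}(\phi)|$, and $\gamma:=\max_\phi\gamma_\phi$. Recall that $\normo{P(\phi)u}\le\gamma_\phi\normo u$ \cite[Proposition 6.6.1]{Put}.

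We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Fix $n\in\N$ and $0\le\alpha<\beta<1$. The parameters in \eqref{par} satisfy $\tau<N$ and $1<\rho^N\le e^t$. Let
\[
F(z)=F_{\alpha,\beta}(z):=\left(\frac{1-\beta z}{1-\alpha z}\right)^N=1+\sum_{k=1}^\infty c_kz^k.
\]
Formula \eqref{un} gives
\begin{equation}\label{ident}
u^\phi_{n,\alpha}=F(P(\phi))\,u^\phi_{n,\beta}.
\end{equation}
With the maxima taken over all stochastic $m\times m$ matrices $P$, define
\[
K_m(\alpha,\beta):=\max_P\norm{F(P)-I},\qquad J_m(\alpha,\beta):=\max_P\norm{F(P)},\qquad K_\infty(\alpha,\beta):=\sum_{k=1}^\infty|c_k|.
\]
We omit the arguments when they are $(\alpha,\beta)$, and we set $K_m(0,0)=K_\infty(0,0):=0$. The constants $K_m$ and $J_m$ are non-decreasing in $m$, since an isolated absorbing state can be added. Let $S$ be the cyclic shift on $m$ states, $(Su)(k):=u(k+1\bmod m)$.

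The first lemma collects elementary facts. Statement (b) shows that $K_m$ is always strictly smaller than the multiplier in \eqref{old}.

\begin{lem}\label{elem}
\begin{enumerate}[(a)]
\item $K_m\uparrow K_\infty$ as $m\to\infty$;
\item $K_\infty\le(1+\delta/\eps)^N-1\le e^\tau-1<\left(\frac{1-\alpha}{1-\beta}\right)^N-1$;
\item $J_2\ge\rho^N$ and $K_2\ge\frac14\rho^N\min\{\tau,1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\norm{P^k}=1$, we have $K_m\le K_\infty$. The matrices $S,\ldots,S^m$ have disjoint supports, so $K_m\ge\sum_{k\le m}|c_k|-\sum_{k>m}|c_k|$. This proves (a). Statement (b) follows from $F(z)=(1-\delta\sum_{k\ge1}\alpha^{k-1}z^k)^N$ and $\frac{1-\beta}{1-\alpha}=1-\delta/\eps<e^{-\delta/\eps}$.

For $m=2$ the matrix $S$ has the eigenvalue $-1$, and $F(-1)=\rho^N$. Hence $J_2\ge\rho^N$ and $K_2\ge\rho^N-1$, which proves (c) if $\rho^N\ge2$. Otherwise, take $P=I$ to get $K_2\ge1-e^{-\tau}\ge\frac12\min\{\tau,1\}$.
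\end{proof}

For a positive row vector $\mu$, let $\ell^2(\mu)$ be $\C^m$ with the inner product $\sum_y\mu(y)u(y)\overline{w(y)}$. Adjoints and inequalities between self-adjoint operators refer to this product, and $\norm\cdot_\mu$ denotes its vector and operator norms. The next lemma says that, outside a subspace of small dimension, the imaginary part of a Markov generator is controlled by its real part. The idea of confining spectra to sectors by positivity of determinants is classical; cf.\ Kellogg \cite{Ke}.

\begin{lem}\label{sector}
Let $T$ be a substochastic $m\times m$ matrix with $\mu T\le\mu$ entrywise. Write $I-T=H+iB$, where $H$ and $B$ are self-adjoint on $\ell^2(\mu)$, and suppose that $H$ is positive definite. Then, for $\vartheta\in(0,1)$, the operator $B-\vartheta^{-1}H$ has at most $3m\vartheta$ positive eigenvalues.
\end{lem}
\begin{proof}
The adjoint $T^*_{xy}=\mu(y)T_{yx}/\mu(x)$ is substochastic. For a set $Z$ of states, let $T_Z$ take its rows in $Z$ from $T$ and its other rows from $T^*$. Then $T_Z$ is substochastic, so $\det(I-sT_Z)\ne0$ for $s\in[0,1)$, and thus $\det(I-T_Z)\ge0$. Since $H+i\vartheta B=\frac{1+\vartheta}2(I-T)+\frac{1-\vartheta}2(I-T^*)$, linearity of the determinant in each row gives
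\[
0\le\det(H+i\vartheta B)=2^{-m}\sum_Z(1+\vartheta)^{|Z|}(1-\vartheta)^{m-|Z|}\det(I-T_Z)\le(1+\vartheta)^m\det H.
\]
The last step uses the same expansion with $\vartheta=0$. If $b_1,\ldots,b_m$ are the eigenvalues of $H^{-1/2}BH^{-1/2}$, we obtain $\prod_j|1+i\vartheta b_j|\le e^{m\vartheta}$. So the number $k$ of indices with $b_j>1/\vartheta$ satisfies $2^{k/2}\le e^{m\vartheta}$, and $k\le3m\vartheta$. By Sylvester's law of inertia, $k$ is the number of positive eigenvalues of $B-\vartheta^{-1}H$.
\end{proof}

Lemma~\ref{sector} leads to statement (b) below, which limits how much a chain with $m$ states can oscillate at frequencies near $\xi$ over a time of order $1/\lambda$.

\begin{lem}\label{res}
Let $P$ be a stochastic $m\times m$ matrix, $x$ a state, $\norm f\le1$, $\lambda\in(0,1)$, and $\xi\in(0,\pi]$. Let $R_{\lambda,\omega}:=\lambda[I-(1-\lambda)e^{i\omega}P]^{-1}$. Then
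\begin{enumerate}[(a)]
\item $\displaystyle\frac1\lambda\int_{|\omega|\le\xi}|(R_{\lambda,\omega}^4f)(x)|\,d\omega\lesssim(\xi/\lambda)^{1/2}$;
\item $\displaystyle\frac1\lambda\int_{\xi/2\le|\omega|\le\xi}|(R_{\lambda,\omega}^4f)(x)|\,d\omega\lesssim[m(\xi+\lambda/\xi)]^{1/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{apA}.
\end{proof}

For lower bounds we need van der Corput's second derivative test.

\begin{lem}[{\cite[Theorem 5.9]{Ti}}]\label{vdc}
Let $\psi$ be a real $C^2$ function on an interval $E$ of length $l\ge1$, and let $0<\kappa\le\psi''\le b\kappa$ on $E$. Then $\bigl|\sum_{j\in E\cap\mathbb Z}e^{2\pi i\psi(j)}\bigr|\lesssim bl\kappa^{1/2}+\kappa^{-1/2}$.
\end{lem}

\section{Estimation of the Constants $K_m$}\label{secK}

Let $\bar\alpha:=\frac{1-\alpha}{1+\alpha}$ and $\bar\beta:=\frac{1-\beta}{1+\beta}$. Then
\begin{equation}\label{bars}
\eps/2\le\bar\alpha\le\eps,\qquad t/2\le N(\bar\alpha-\bar\beta)\le2t.
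\end{equation}
With $w=(1-z)/(1+z)$, define
\[
h(z):=\frac{1-\beta z}{\rho(1-\alpha z)}=\frac{w+\bar\beta}{w+\bar\alpha},\qquad G(z):=h(z)^N=\rho^{-N}F(z)=\sum_{k=0}^\infty g_kz^k.
\]
Since $\operatorname{Re}w=\frac{1-|z|^2}{|1+z|^2}$ and $w+\bar\alpha=\frac{2(1-\alpha z)}{(1+\alpha)(1+z)}$,
\[
1-|h(z)|^2=\frac{(\bar\alpha-\bar\beta)(2\operatorname{Re}w+\bar\alpha+\bar\beta)}{|w+\bar\alpha|^2}=\frac{\delta}{\rho|1-\alpha z|^2}\left(1-|z|^2+\frac{\bar\alpha+\bar\beta}2|1+z|^2\right).
\]
Thus $|h|\le1$ for $|z|\le1$. If $N\ge2$, then $|h|^{N-1}\le\exp(-N(1-|h|^2)/4)$. Since $1<\rho<2$, for $N\ge2$ and $|z|\le1$ we get
\begin{equation}\label{hb}
|h(z)|^{N-1}\le\exp\left(-\frac{t(1-|z|+\eps|1+z|^2)}{32|1-\alpha z|^2}\right),\qquad|G'(z)|\le\frac{t\,|h(z)|^{N-1}}{|1-\alpha z|^2}.
\end{equation}

The next two lemmas estimate $J_m$ from above and from below.

\begin{lem}\label{upper}
If $\tau>1$, then $J_m\lesssim\rho^N\Lambda_m$.
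\end{lem}
\begin{proof}
Here $N\ge2$ and $\tau^{1/4}\le\tau$. For a stochastic $m\times m$ matrix $P$, we bound $\norm{G(P)}$ by each of the last four terms in \eqref{Lam}.

\emph{Step 1: an integral formula.} With $z=se^{i\omega}$,
\begin{equation}\label{repr}
G(P)=g_0I+\frac1\pi\int_0^1\!\int_{-\pi}^\pi e^{-i\omega}G'(\bar z)\,(1-s^2)^3(I-zP)^{-4}\,d\omega\,ds.
\end{equation}
Indeed, $(I-zP)^{-4}=\sum_k\binom{k+3}3z^kP^k$, so the inner integral equals
\[
2\pi(1-s^2)^3\sum_{k\ge1}k\binom{k+3}3s^{2k-1}g_kP^k.
\]
Now \eqref{repr} follows from $2k\binom{k+3}3\int_0^1s^{2k-1}(1-s^2)^3ds=1$ and $\sum_k|g_k|<\infty$.

Put $\lambda=1-s$ and $\xi_j=\pi2^{-j}$. Let $j_*$ be the largest $j$ with $\xi_j\ge\eps$, and note that $j_*\ge1$. The domain of integration is the union of the sets
\[
\Omega_j:=\{(\lambda,\omega)\in(0,1)\times[-\pi,\pi]:\ \xi_j/2<\max\{\eps,\lambda,|\omega|\}\le\xi_j\},\qquad0\le j\le j_*.
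\]
Fix a state $x$ and a vector $f$ with $\norm f\le1$. Since $|g_0|\le1$ and $1-s^2\le2\lambda$, formula \eqref{repr} implies
\begin{equation}\label{split}
|(G(P)f)(x)|\lesssim1+\sum_{j=0}^{j_*}\mathcal I_j,\qquad\mathcal I_j:=\iint_{\Omega_j}|G'(z)|\,|(R^4_{\lambda,\omega}f)(x)|\,\frac{d\omega\,d\lambda}\lambda.
\end{equation}

\emph{Step 2: two bounds for $\mathcal I_j$.} We have $|1-\alpha z|^2=(1-\alpha s)^2+4\alpha s\sin^2(\omega/2)$ and $\max\{\eps,\lambda\}\le1-\alpha s\le\eps+\lambda$. Considering the cases $\alpha s\le1/2$ and $\alpha s>1/2$, we see that $|1-\alpha z|\asymp\xi_j$ on $\Omega_j$. Also, $|1+z|\ge1$ on $\Omega_j$ for $j\ge1$. Let $\chi_j:=t/\xi_j$, so that $t\eps/\xi_j^2=\chi_j^2/\tau$. By \eqref{hb}, there is an absolute constant $c>0$ such that on $\Omega_j$
\[
|G'(z)|\lesssim e_j\,\frac t{\xi_j^2}\,e^{-ct\lambda/\xi_j^2},\qquad\text{where }e_0:=1\text{ and }e_j:=e^{-c\chi_j^2/\tau}\text{ for }j\ge1.
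\]
Lemma~\ref{res}(a) now gives, for all $j\le j_*$,
\begin{equation}\label{I1}
\mathcal I_j\lesssim e_j\int_0^\infty\frac t{\xi_j^2}\,e^{-ct\lambda/\xi_j^2}\left(\frac{\xi_j}\lambda\right)^{1/2}d\lambda\lesssim e_j\chi_j^{1/2}.
\end{equation}
In particular, $\mathcal I_{j_*}\lesssim\tau^{1/2}e^{-c\tau/4}\lesssim1$, because $\tau/2<\chi_{j_*}\le\tau$.

Let $j<j_*$, so that $\eps\le\xi_j/2$. If $\lambda\le\xi_j/2$, the section of $\Omega_j$ at $\lambda$ is $\{\xi_j/2<|\omega|\le\xi_j\}$, and Lemma~\ref{res}(b) applies. If $\lambda>\xi_j/2$, the bound in Lemma~\ref{res}(a) is at most twice the bound in (b). Hence
\begin{equation}\label{I2}
\mathcal I_j\lesssim\int_0^\infty\frac t{\xi_j^2}\,e^{-ct\lambda/\xi_j^2}\left[m\left(\xi_j+\frac\lambda{\xi_j}\right)\right]^{1/2}d\lambda\lesssim\left[m\left(\xi_j+\frac{\xi_j}t\right)\right]^{1/2}=\left[\frac{m(1+t)}{\chi_j}\right]^{1/2}.
\end{equation}

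\emph{Step 3: summation.} The numbers $\chi_j=2^jt/\pi$ form a geometric sequence. For $j<j_*$, use \eqref{I1} if $\chi_j^2\le m(1+t)$, and use \eqref{I2} otherwise. Then \eqref{split} gives $\norm{G(P)}\lesssim[m(1+t)]^{1/4}$. For $t\le1$ this implies $\norm{G(P)}\lesssim m^{1/2}$. For $t>1$ the same bound follows by using \eqref{I2} for all $j<j_*$. Finally, \eqref{I1} alone gives
\begin{equation}\label{quarter}
\norm{G(P)}\lesssim1+t^{1/2}+\sum_{j\ge1}\chi_j^{1/2}e^{-c\chi_j^2/\tau}\lesssim t^{1/2}+\tau^{1/4}.
\end{equation}

\emph{Step 4: the Carlson--Beurling argument.} Let $\nu:=t/[(1+\alpha)(1+\beta)]$. Since $zh'(z)/h(z)=-\delta z/[(1-\alpha z)(1-\beta z)]$, a direct calculation gives
\[
zG'(z)-\nu G(z)=-\frac\nu\rho\,\frac{(1+z)(1+\alpha\beta z)}{(1-\alpha z)^2}\,h(z)^{N-1}.
\]
Let $z=e^{i\omega}$ and $y:=|1+z|/|1-\alpha z|$. From $|1+\alpha\beta z|\le|1+z|+2\eps$ and $1\le|1-\alpha z|+|1+z|$ we get $|1+\alpha\beta z|/|1-\alpha z|\le3y+2\eps$. Put $\sigma:=(t\eps)^{-1/2}$ and $W:=t\sigma(\sigma+\eps)\ge1$. By \eqref{hb},
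\[
|G(z)|\le e^{-y^2/(32\sigma^2)},\qquad|zG'(z)-\nu G(z)|\le3ty(y+\eps)e^{-y^2/(32\sigma^2)}\lesssim We^{-y^2/(64\sigma^2)}.
\]
Since $y\ge|\cos(\omega/2)|$, Parseval's identity gives $\sum_k[1+(k-\nu)^2/W^2]g_k^2\lesssim\sigma$. Also, $\sum_k[1+(k-\nu)^2/W^2]^{-1}\lesssim W$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{carlson}
\norm{G(P)}\le\sum_k|g_k|\lesssim(W\sigma)^{1/2}=(1+\sigma/\eps)^{1/2}\le1+\frac1{\eps\tau^{1/4}}.
\end{equation}

It remains to show that $\norm{G(P)}\lesssim\tau^{1/4}$. If $t\eps\le1$, then $t^{1/2}\le\tau^{1/4}$, and we use \eqref{quarter}. If $t\eps>1$, then $1/\eps<\tau^{1/2}$, and we use \eqref{carlson}.
\end{proof}

\begin{lem}\label{lower}
Let $m\ge2$, $M:=\min\{m,1/\eps\}$, and $\Gamma:=\min\{tM,M^3/t\}^{1/4}$. Then $J_m\gtrsim\rho^N(1+\Gamma)$.
\end{lem}
\begin{proof}
By Lemma~\ref{elem}(c), we may assume that $\Gamma\ge8$. We show that $\norm{G(S)}\gtrsim\Gamma$. Let
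\[
y_0:=(M/t)^{1/2},\qquad\ell:=\frac{y_0}{1+y_0^2},\qquad D:=ty_0(1+y_0^2).
\]
Then
\begin{equation}\label{lD}
\ell D=M\le m,\qquad m\ell\ge\ell^2D\ge\tfrac12\min\{ty_0,ty_0^3\}=\tfrac12\Gamma^2\ge32.
\end{equation}
Since $M^4=tM\cdot M^3/t\ge\Gamma^8$, we also have $\bar\alpha\le1/M\le1/64$ and $\bar\alpha y_0\le(tM)^{-1/2}\le1/64$.

For $\omega\in(0,\pi)$ let $y=\cot(\omega/2)$, and let $E$ be the interval on which $y_0\le y\le2y_0$. Its length is between $\ell/2$ and $2\ell$. We have $h(e^{i\omega})=(1+i\bar\beta y)/(1+i\bar\alpha y)$. By \eqref{bars}, on $E$
\[
|G(e^{i\omega})|^{-2}\le\exp\bigl(N(\bar\alpha^2-\bar\beta^2)y^2\bigr)\le\exp(16t\eps y_0^2)\le e^{16}.
\]
Moreover, $G(e^{i\omega})=|G(e^{i\omega})|e^{-i\varphi(\omega)}$ with $\varphi(\omega)=N\int_{\bar\beta}^{\bar\alpha}y(1+\theta^2y^2)^{-1}d\theta$. Using $dy/d\omega=-(1+y^2)/2$, we find
\[
\varphi''(\omega)=N\int_{\bar\beta}^{\bar\alpha}\frac{y(1+y^2)(1-3\theta^2-3\theta^2y^2+\theta^4y^2)}{2(1+\theta^2y^2)^3}\,d\theta.
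\]
On $E$ we have $\theta\le1/64$ and $\theta y\le1/32$ in this integral. Hence $\varphi''\asymp D$ on $E$ by \eqref{bars}.

Let $\omega_j:=2\pi j/m$. By \eqref{lD}, the condition $\omega_j\in E$ restricts $j$ to an interval whose length is at least $2$ and is of order $m\ell$. Define
\[
f(k):=\sum_{j:\,\omega_j\in E}e^{i\varphi(\omega_j)+ik\omega_j},\qquad k=0,\ldots,m-1.
\]
The vector $(e^{ik\omega_j})_k$ is an eigenvector of $S$ with the eigenvalue $e^{i\omega_j}$, so
\[
(G(S)f)(0)=\sum_{j:\,\omega_j\in E}|G(e^{i\omega_j})|\gtrsim m\ell.
\]
Lemma~\ref{vdc} with $\kappa\asymp D/m^2$, together with \eqref{lD}, gives $\norm f\lesssim\ell D^{1/2}+mD^{-1/2}\le2mD^{-1/2}$. Therefore $\norm{G(S)}\gtrsim\ell D^{1/2}\gtrsim\Gamma$.
\end{proof}

We can now determine the order of $K_m$. For $m=\infty$, the last two terms in \eqref{Lam} are omitted.

\begin{thm}\label{order}
There are absolute constants $c,C>0$ such that, for all $n\in\N$, $0\le\alpha<\beta<1$, and $m\in\{1,2,\ldots,\infty\}$,
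\begin{enumerate}[(a)]
\item $K_m\le C\rho^N\Lambda_m$;
\item $K_m\ge c\rho^N\Lambda_m$ if $m\ge\max\{2,t\}$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{elem}(a), it suffices to consider finite $m$. If $\tau\le1$, then $\Lambda_m=\tau$, and both statements follow from Lemma~\ref{elem}(b,c). Let $\tau>1$. Then $\Lambda_m\ge1$, and (a) follows from $K_m\le1+J_m$ and Lemma~\ref{upper}.

Let us prove (b). Lemma~\ref{elem}(c) gives $K_m\ge1/4$, so $J_m\le K_m+1\le5K_m$. Thus it is enough to show that $J_m\gtrsim\rho^N\Lambda_m$. If $1/4\le t\le m$, then $m^3/t\ge tm\ge m(1+t)/5$, and the claim follows from Lemma~\ref{lower}, in which
\[
\Gamma^4=\min\{tm,\ \tau,\ m^3/t,\ \eps^{-4}\tau^{-1}\}.
\]

For $t<1/4$ we slow the chain down. For $\theta\in\{\alpha,\beta\}$, put $d_\theta:=1-(1-t)\theta$ and $\theta':=t\theta/d_\theta$. Since $\eps<t$, we have $t\le d_\theta\le2t$. For every stochastic matrix $P$,
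\[
F_{\alpha,\beta}\bigl((1-t)I+tP\bigr)=(d_\beta/d_\alpha)^NF_{\alpha',\beta'}(P),
\]
and $(d_\alpha/d_\beta)^N\le(1+\delta/t)^N\le e$. The new discount factors satisfy $0\le\alpha'<\beta'<1$ and
\[
N(\beta'-\alpha')=\frac{t^2}{d_\alpha d_\beta}\in[1/4,1],\qquad1-\alpha'=\frac\eps{d_\alpha}\le\frac1\tau.
\]
Lemma~\ref{lower} applied to $(\alpha',\beta')$ gives $J_m\ge e^{-1}J_m(\alpha',\beta')\gtrsim\min\{m,\tau\}^{1/4}$. Since $t<1/4$ and $\rho^N\le e^t$, this implies $J_m\gtrsim\rho^N\Lambda_m$.
\end{proof}

\section{Optimal Bounds on Increments of Objective and Value Functions}\label{seclip}

Our main theorem sharpens both statements of \cite[Theorem 4.1]{FH}. The seminorm multiplier there is the multiplier in \eqref{old} evaluated at $(\gamma_\phi\alpha,\gamma_\phi\beta)$. So Lemma~\ref{elem}(b) shows that the multiplier in (b) below is also strictly smaller, unless $\gamma_\phi=0$ and both vanish.

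\begin{thm}\label{olip}
Let $n\in\N$, $\phi\in\F$, and $0\le\alpha<\beta<1$.
\begin{enumerate}[(a)]
\item With $\Lambda_m$ defined in \eqref{Lam} and an absolute constant $C$,
\[
\norm{u^\phi_{n,\beta}-u^\phi_{n,\alpha}}\le K_m(\alpha,\beta)\norm{u^\phi_{n,\beta}}\le C\left(\frac{1+\beta}{1+\alpha}\right)^{n+1}\Lambda_m\norm{u^\phi_{n,\beta}}.
\]
The least multiplier valid for all MDPs with $m$ states is $K_m(\alpha,\beta)$, and the least one valid for all finite MDPs is $K_\infty(\alpha,\beta)$.
\item For the seminorm,
\[
\normo{u^\phi_{n,\beta}-u^\phi_{n,\alpha}}\le\min\{K_m(\alpha,\beta),\,K_{m^2}(\gamma_\phi\alpha,\gamma_\phi\beta)\}\,\normo{u^\phi_{n,\beta}}.
\]
For each value of $\gamma_\phi$, the least multiplier valid for all finite MDPs is $K_\infty(\gamma_\phi\alpha,\gamma_\phi\beta)$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $P=P(\phi)$ and $u=u^\phi_{n,\beta}$. The inequalities in (a) follow from \eqref{ident} and Theorem~\ref{order}. If $P$ is invertible, then by \eqref{un} every vector $u$ arises from some rewards, so a valid multiplier is at least $\norm{F(P)-I}$. Invertible stochastic matrices are dense, since $\det(sI+(1-s)P)$ is a nonzero polynomial in $s$. This and Lemma~\ref{elem}(a) prove (a).

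Let us prove (b). Choose a constant vector $u_0$ with $2\norm{u-u_0}=\normo u$. The matrix $F(P)-I$ maps constant vectors to constant vectors, so
\[
\normo{(F(P)-I)u}\le2\norm{(F(P)-I)(u-u_0)}\le K_m\normo u.
\]
If $\gamma_\phi=0$, the left-hand side vanishes. For $\gamma_\phi>0$ we use a standard coupling. For states $x,y$, the positive and negative parts of $P_{x\cdot}-P_{y\cdot}$ have the same mass, which is at most $\gamma_\phi$. Adding the same measure to both parts, we write $P_{x\cdot}-P_{y\cdot}=\gamma_\phi(p-p')$ with probability vectors $p,p'$. Let $\widetilde P$ be the stochastic matrix on $\X^2$ whose row $(x,y)$ is $p\otimes p'$. For a vector $w$, put $(\nabla w)(x,y):=w(x)-w(y)$. Then $\norm{\nabla w}=\normo w$ and $\nabla Pw=\gamma_\phi\widetilde P\nabla w$. Hence
\[
\nabla(F_{\alpha,\beta}(P)-I)u=(F_{\alpha,\beta}(\gamma_\phi\widetilde P)-I)\nabla u=(F_{\gamma_\phi\alpha,\gamma_\phi\beta}(\widetilde P)-I)\nabla u,
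\]
which proves the inequality in (b).

For optimality, fix $\gamma_0\in(0,1]$ and a chain with $k$ states, transition matrix $P_0$, rewards $r_0$, and objective function $v_\theta$. Consider the MDP with $2k$ states, one action at each state, and
\begin{equation}\label{double}
P=\gamma_0\begin{bmatrix}P_0&0\\0&P_0\end{bmatrix}+(1-\gamma_0)U,\qquad r=\begin{bmatrix}r_0\\-r_0\end{bmatrix},
\end{equation}
where all entries of $U$ equal $1/(2k)$. Its Dobrushin coefficient is $\gamma_0$. Since $U$ annihilates vectors of the form $(w,-w)$, its objective function at $\theta$ is $(v_{\gamma_0\theta},-v_{\gamma_0\theta})$. Also, $\normo{(w,-w)}=2\norm w$. By (a), a multiplier valid for all these MDPs is at least $K_\infty(\gamma_0\alpha,\gamma_0\beta)$.
\end{proof}

The next corollary describes the worst cases. In particular, for a fixed number of states, $\rho^{-N}K_m$ is bounded uniformly in $n$, $\alpha$, and $\beta$.

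\begin{cor}\label{growth}
Let $2\le m\le\infty$. With the suprema taken over $0\le\alpha<\beta<1$,
\begin{enumerate}[(a)]
\item $\sup\{K_m:(n+1)(\beta-\alpha)\le1\}\asymp\min\{n+1,m\}^{1/4}$;
\item $\sup\rho^{-(n+1)}K_m\asymp\min\{(n+1)^{1/4},m^{1/2}\}$;
\item for fixed $\alpha<\beta$, $\lim_{n\to\infty}K_m^{1/n}=\frac{1+\beta}{1+\alpha}$.
\end{enumerate}
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{order}(a), $\tau<N$, and $\rho^N\le e^t$. For the lower bounds in (a) and (b), apply Theorem~\ref{order}(b) with $\delta=\eps/2$, so that $\tau=N/2$. In (a) take $\eps=1/N$, which gives $t=1/2$. In (b) take $\eps=\min\{m,N^{1/2}\}/N$, which gives $t=\frac12\min\{m,N^{1/2}\}$. The lower bound in (c) follows from Lemma~\ref{elem}(c).
\end{proof}

We turn to value functions. For them, the bounds with $n=0$ hold even if the optimal policy changes between $\alpha$ and $\beta$.

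\begin{thm}\label{Vlip}
Let $0\le\alpha<\beta<1$. Then
\begin{enumerate}[(a)]
\item $\displaystyle\norm{V_\beta-V_\alpha}\le\frac{\beta-\alpha}{1-\alpha}\norm{V_\beta}\le\frac{\beta-\alpha}{1-\beta}\min\{\norm{V_\alpha},\norm{V_\beta}\}$;
\item $\displaystyle\normo{V_\beta-V_\alpha}\le\frac{\gamma(\beta-\alpha)}{1-\gamma\alpha}\normo{V_\beta}\le\frac{\gamma(\beta-\alpha)}{1-\gamma\beta}\min\{\normo{V_\alpha},\normo{V_\beta}\}$.
\end{enumerate}
The rightmost expressions are the bounds of \cite[Theorem 4.3]{FH}. Every possible pair $(\norm{V_\alpha},\norm{V_\beta})$ occurs in an MDP for which the first inequality in (a) is an equality. The same holds in (b) for every possible triple $(\gamma,\normo{V_\alpha},\normo{V_\beta})$.
\end{thm}
\begin{proof}
Let $\Delta:=V_\beta-V_\alpha$ and $w:=\beta V_\beta-\alpha V_\alpha=\delta V_\beta+\alpha\Delta$. If $\phi$ and $\psi$ are optimal for $\alpha$ and $\beta$, respectively, the optimality equations give
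\begin{equation}\label{sand}
P(\phi)w\le\Delta\le P(\psi)w.
\end{equation}
Thus $\norm\Delta\le\norm w\le\delta\norm{V_\beta}+\alpha\norm\Delta$, that is, $\norm\Delta\le\kappa\norm{V_\beta}$ with $\kappa:=\delta/\eps$. Consequently,
\begin{equation}\label{range}
(1-\kappa)\norm{V_\beta}\le\norm{V_\alpha}\le(1+\kappa)\norm{V_\beta}.
\end{equation}
Since $\kappa/(1-\kappa)=\delta/(1-\beta)$, this proves (a). For $x\ne y$, row $x$ of $P(\psi)$ and row $y$ of $P(\phi)$ belong to the matrix of a single policy. So \eqref{sand} gives $\Delta(x)-\Delta(y)\le\gamma\normo w$, and hence $\normo\Delta\le\gamma\delta\normo{V_\beta}+\gamma\alpha\normo\Delta$. Now (b) follows in the same way, with $(\gamma\alpha,\gamma\beta)$ in place of $(\alpha,\beta)$.

For equality in (a), the case $V_\beta=0$ is trivial, and by scaling we may assume that $\norm{V_\beta}=1$. Take two states, both of which move to the second state. Given $b\in[-1,1]$, choose the rewards so that $V_\beta=(b,1)$. Then $V_\alpha=(b-\kappa,1-\kappa)$ and $\norm\Delta=\kappa$. As $b$ varies, $\norm{V_\alpha}$ takes all the values allowed by \eqref{range}. For (b) with $\gamma>0$, apply construction \eqref{double} to this example for the pair $(\gamma\alpha,\gamma\beta)$. For $\gamma=0$, both sides vanish.
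\end{proof}

\begin{rem}\label{remV}
Theorem~\ref{olip} applies to derivatives of $V_\theta$ on any open interval on which one policy is optimal. For $n\ge1$, no finite multiplier works without this restriction. Take states $0,1,\ldots,n$ and $x$. State $0$ is absorbing, and each state $k\ge1$ moves to $k-1$. The reward is $-2$ at state $1$ and zero at the other numbered states. From $x$ one can move to $0$ with reward $0$, or to $n$ with reward $1$. Then $V_\theta(k)=-2\theta^{k-1}$ for $k\ge1$, and $V_\theta(x)=\max\{0,1-2\theta^n\}$. The $n$-th derivative of $V_\theta$ is zero if $\theta^n>1/2$, and it is a nonconstant vector if $\theta^n<1/2$.
\end{rem}

\begin{rem}\label{remB}
Consider a Borel MDP with bounded rewards. For a deterministic policy $\phi$, formula \eqref{ident} holds in the space of bounded measurable functions. Expanding $F$ in its Taylor series gives the bounds of Theorem~\ref{olip} with the multipliers $K_\infty(\alpha,\beta)$ and $K_\infty(\gamma_\phi\alpha,\gamma_\phi\beta)$. The value functions are bounded and universally measurable, and they satisfy the optimality equation with a supremum over actions \cite[Chapter 9]{BS}. So, in place of \eqref{sand}, $\Delta(x)$ lies between the infimum and the supremum of $\int w(y)\,p(dy|x,a)$ over $a\in A_x$. Hence Theorem~\ref{Vlip} also holds, where $\gamma$ is the supremum of $|p(Z|x,a)-p(Z|x',a')|$ over $x\ne x'$, available actions $a,a'$, and Borel sets $Z$.
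\end{rem}

\section{Conclusion}

We have found the optimal multipliers in the Lipschitz bounds of \cite{FH}. For the multipliers that do not depend on the number of states, the order is determined for all values of the parameters, both for the norm and for the seminorm. Two questions about the number of states remain open here. For the norm, we do not determine the order of $K_m(\alpha,\beta)$ at individual pairs with $(n+1)(\beta-\alpha)>m$, although Corollary~\ref{growth}(b) settles the worst case. For the seminorm, we do not know whether $m^2$ in Theorem~\ref{olip}(b) can be replaced with a constant multiple of $m$.

\appendix
\section{Proof of Lemma~\ref{res}}\label{apA}

We may discard the states that cannot be reached from $x$, since this does not change the integrals and does not increase $m$. Let $s:=1-\lambda$, $T:=sP$, and $R_\omega:=R_{\lambda,\omega}=\lambda\sum_{k\ge0}e^{ik\omega}T^k$. Define $\mu(y):=\lambda\sum_{k\ge0}(T^k)_{xy}$. Then $\mu$ is a positive probability vector, and $\mu T\le\mu$. By Jensen's inequality, $\norm{Tu}_\mu^2\le s\,\mu T|u|^2\le s\norm u_\mu^2$. Thus $\norm T_\mu\le\sqrt s$ and $\norm{R_\omega}_\mu\le\lambda/(1-\sqrt s)\le2$. Parseval's identity gives
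\begin{equation}\label{pars}
\frac1{2\pi\lambda}\int_{-\pi}^\pi R_\omega R_\omega^*\,d\omega=\lambda\sum_{k\ge0}T^k(T^*)^k\le I,
\end{equation}
and the same bound holds for $R_\omega^*R_\omega$.

For every vector $u$ we have $|(R_\omega u)(x)|\le\sum_y\mu(y)|u(y)|\le\norm u_\mu$. Hence $|(R_\omega^4f)(x)|\le\norm{R_\omega}_\mu^2\norm{R_\omega f}_\mu$. Since $\norm f_\mu\le1$, the Cauchy--Schwarz inequality gives, for every measurable $E\subset[-\pi,\pi]$,
\begin{equation}\label{CS}
\frac1\lambda\int_E|(R_\omega^4f)(x)|\,d\omega\le\left(\frac{2\pi}\lambda\int_E\norm{R_\omega}_\mu^4\,d\omega\right)^{1/2}.
\end{equation}
This proves (a). Since $R_{-\omega}$ is the entrywise complex conjugate of $R_\omega$, statement (b) will follow from \eqref{CS} and
\begin{equation}\label{goal}
\frac1\lambda\int_{\xi/2}^\xi\norm{R_\omega}_\mu^4\,d\omega\lesssim m\left(\xi+\frac\lambda\xi\right).
\end{equation}

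Fix $\eta\in(0,2]$. Let $\Pi_\omega$ be the spectral projection of $R_\omega^*R_\omega$ corresponding to $[\eta^2,\infty)$. It is a Borel function of $\omega$. Put
\[
X:=\frac1{2\pi\lambda}\int_{\xi/2}^\xi R_\omega\Pi_\omega R_\omega^*\,d\omega,\qquad\zeta:=\xi+\frac\lambda{\eta\xi}.
\]
By \eqref{pars}, $0\le X\le I$. We claim that
\begin{equation}\label{trace}
\tr X\le384\,m\zeta.
\end{equation}
The claim implies \eqref{goal}. Indeed, $\tr(R_\omega\Pi_\omega R_\omega^*)\ge\norm{R_\omega}_\mu^2$ whenever $\eta\le\norm{R_\omega}_\mu$. Multiplying \eqref{trace} by $2\eta$ and integrating over $\eta\in(0,2]$, we get $\frac1{2\pi\lambda}\int_{\xi/2}^\xi\norm{R_\omega}_\mu^4\,d\omega\le1536\,m(\xi+\lambda/\xi)$.

Let us prove \eqref{trace}. Since $\tr X\le m$, we may assume that $\zeta<1/8$. Then $\xi<1/8$, $\lambda/\eta<\xi/8$, and $\lambda<\xi$. Write $L:=I-T=H+iB$ with self-adjoint $H$ and $B$, and note that $H\ge(1-\sqrt s)I$. By the definition of $R_\omega$,
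\begin{equation}\label{LR}
LR_\omega=(1-e^{-i\omega})R_\omega+\lambda e^{-i\omega}I.
\end{equation}
We estimate from both sides the trace of
\[
Y:=X^{1/2}\left(B-\frac1{8\zeta}H\right)X^{1/2}.
\]

\emph{The lower bound.} Let $\sigma_j$ be those singular values of $R_\omega$ that are at least $\eta$. Then
\[
|\tr(\Pi_\omega R_\omega^*)|\le\sum_j\sigma_j\le\eta^{-1}\sum_j\sigma_j^2=\eta^{-1}\tr(R_\omega\Pi_\omega R_\omega^*).
\]
So \eqref{LR} gives
\[
\left|\tr(LR_\omega\Pi_\omega R_\omega^*)-(1-e^{-i\omega})\tr(R_\omega\Pi_\omega R_\omega^*)\right|\le\frac\lambda\eta\tr(R_\omega\Pi_\omega R_\omega^*).
\]
On $[\xi/2,\xi]$ we have $\sin\omega\ge3\xi/8$ and $1-\cos\omega\le\xi^2$. Taking imaginary and real parts and integrating, we obtain
\[
\tr(BX)\ge\left(\frac{3\xi}8-\frac\lambda\eta\right)\tr X\ge\frac\xi4\tr X,\qquad\tr(HX)\le\left(\xi^2+\frac\lambda\eta\right)\tr X=\xi\zeta\tr X.
\]
Therefore $\tr Y\ge\frac\xi8\tr X$.

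\emph{The upper bound.} If $\norm w_\mu=1$, then \eqref{LR} and \eqref{pars} give
\begin{align*}
\norm{X^{1/2}L^*w}_\mu^2&=\frac1{2\pi\lambda}\int_{\xi/2}^\xi\norm{\Pi_\omega(LR_\omega)^*w}_\mu^2\,d\omega\\
&\le\frac1{2\pi\lambda}\int_{\xi/2}^\xi\left(2\xi^2\norm{R_\omega^*w}_\mu^2+2\lambda^2\right)d\omega\le2\xi^2+\lambda\xi\le4\xi^2.
\end{align*}
Thus $\norm{X^{1/2}LX^{1/2}}_\mu\le2\xi$, and $Y\le X^{1/2}BX^{1/2}\le2\xi I$. If $Y$ is positive definite on a subspace, then $X^{1/2}$ maps it injectively onto a subspace on which $B-(8\zeta)^{-1}H$ is positive definite. So Lemma~\ref{sector} with $\vartheta=8\zeta$ shows that $Y$ has at most $24m\zeta$ positive eigenvalues. Hence $\tr Y\le48\,m\zeta\xi$.

The two bounds for $\tr Y$ together give \eqref{trace}.\qed

\end{document}
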